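# The Price of Marginal External Information in Case-Control Studies with Unknown Outcome Prevalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Islam and Latif showed that a case-control sample and univariate population summaries of relevant covariates identify the outcome prevalence, however the covariates depend on one another. We determine how much precision is lost when that dependence is unknown. There are $p$ bounded standardized covariates with exactly known marginals, $n$ cases and controls, and a joint reference sample of size $N\ge0$. The correlation matrix has eigenvalues bounded away from zero and root mean square off-diagonal entry at most $\rho$. The Mahalanobis separation of cases from controls is at least $\delta$, where $\delta$ is below a small constant, and the prevalence and case fraction are bounded away from zero and one. We prove that the minimax error for the prevalence has order

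$$\min\left[1,\ \frac1{\delta\sqrt n}+\frac{\sqrt p+p\min\{\rho,(n+N)^{-1/2}\}}{n\delta^2}\right].$$

For fixed $\delta$ and $\rho=1$, consistency therefore requires $n\gg p^{2/3}$ with marginals alone, against $n\gg p^{1/2}$ with the joint distribution. A reference sample of order $p$ is necessary and sufficient to close the gap. With finitely many confounder strata and uniform positivity, the same rate governs the total effect and its three mediation components. If the eigenvalue bound is dropped and the covariates are jointly normal, the data can be arbitrarily uninformative once $p\ge n+N+2$.

## 1 Introduction

A case-control study describes the cases and the controls, but it does not reveal the proportions in which they occur in the source population. Marginal risk ratios and mediation effects depend on those proportions. Islam and Latif (2026) recover them from external information on the covariates, and then estimate the effects by weighting. Their moment calibration estimator, 3S-MC, needs only means of functions of single covariates. Their other estimators use a joint reference sample (3S-DRJ) or a synthetic sample generated from the marginals (3S-DRM). They recommend 3S-MC, in part because its validity does not involve the dependence among the covariates.

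Their theory holds the number of calibration functions fixed. The difference between cases and controls may, however, be spread thinly over many variables, as with genetic variants whose population frequencies are published one at a time. With exact external means, the covariance estimate that 3S-MC inverts has rank at most $n-2$, so the estimator is undefined for more than $n-2$ functions. This raises two questions. How far can any method go beyond that limit using marginals alone? And how much joint reference data would allow it to go further?

Earlier work suggests that $n\gg\sqrt p$ might be enough. Vaz et al. (2019) give a lower bound of parametric order for a mixing weight, and Gerber et al. (2023) bound the sample size needed to test one when separation is measured by a given kernel. For instrumental variables, the consistency threshold involves the square root of the number of instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022), provided that there are fewer instruments than observations. Our first two error terms are counterparts of these phenomena.

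Unknown covariance is known to be costly in other problems, notably estimation of explained variance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Those lower bounds do not transfer, because the prevalence is a ratio that every positive definite weight matrix identifies. The closest result we know is that of Wang (2026) on Gaussian two-sample tests with $r=o(n)$ unknown factors of variance $p/r$. Among tests based on the residuals and one nonnegative quadratic form, the best behaves as if the dimension were $p+rp^2/(n+r)^2$. Formally setting $r\asymp n$ gives the order that we find for $N=0$ and $\rho=1$. That bound concerns a restricted class of tests, however, and Wang shows that another test removes the loss when $r=o(\sqrt n)$.

This article proves that, for the prevalence, dependence causes a loss that no procedure can remove. We find its exact order as a function of the strength of the correlations and the size of the reference sample. The lower bound comes from populations with prescribed marginals and more latent factors than sampled individuals. A regularized version of 3S-MC attains it without logarithmic factors.

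Section 2 gives the setting and the main results. Section 3 describes the estimator and the least favourable populations, and Section 4 discusses their scope. All proofs follow in the Supplementary Materials.

## 2 Setting, Estimands and Minimax Rates

### 2.1 Sampling and external information

An individual has covariates $X\in\mathbb R^p$ and binary exposure $A$, mediator $M$ and outcome $Y$. In the source population, put

$$\pi=P(Y=1),\qquad \mu_y=E(X\mid Y=y),\qquad \Delta=\mu_1-\mu_0,\qquad \Sigma=\operatorname{Var}(X).$$

We observe independent random samples of $n_1$ cases and $n_0$ controls, with $n=n_1+n_0$. We also observe $N$ independent draws of $X$ from the population. The value $N=0$ means that there is no reference sample, and $N=\infty$ means that the joint distribution of $X$ is known.

Fix $L\ge1$, $\kappa\in(0,1)$ and $\tau\in(0,1/100]$, and let $\delta\in(0,1]$ and $\rho\in[0,1]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

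*Assumption D1 (known marginals).* Each $X_j$ has a known distribution $F_j$ with mean zero, variance one and support in $[-L,L]$.

*Assumption D2 (separation).* $\Delta^\top\Sigma^{-1}\Delta\ge\delta^2$.

*Assumption D3 (dependence).* $\Sigma\succeq\kappa I$ and $\|\Sigma-I\|_F\le\rho p$.

*Assumption D4 (balance).* $\tau\le\pi\le1-\tau$ and $\min(n_0,n_1)\ge\max(3,\tau n)$.

Assumption D1 covers standardized binary covariates whose frequencies are bounded away from zero and one. Assumption D2 quantifies the relevance condition $\Delta\ne0$ of Islam and Latif. The first part of D3 excludes near collinearity. In the second part, $\rho$ bounds the root mean square off-diagonal correlation, with divisor $p^2$, so $\rho=1$ imposes no restriction.

Let $\mathcal P$ be the class of populations satisfying D1 to D4 for given $F_1,\ldots,F_p$. The minimax error for a parameter $\psi$ is

$$\mathcal R(\psi,\mathcal P)=\inf\Big\{x>0:\ \sup_{P\in\mathcal P}P\{|\hat\psi-\psi(P)|>x\}\le0.05\ \text{ for some }\hat\psi\Big\}.$$

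Estimators may be randomized, so any use of a synthetic sample from the marginals falls under $N=0$. The letters $c,C$ denote positive constants that may change between occurrences and, unless stated otherwise, depend only on $(L,\kappa,\tau)$.

### 2.2 Minimax error for the prevalence

Define

$$\varepsilon_1=\frac1{\delta\sqrt n},\qquad \varepsilon_2=\frac{\sqrt p}{n\delta^2},\qquad \varepsilon_3=\frac{p\min\{\rho,(n+N)^{-1/2}\}}{n\delta^2},$$

and $\varepsilon=\min(1,\varepsilon_1+\varepsilon_2+\varepsilon_3)$.

**Theorem 1.** *There is $\delta_0=\delta_0(L,\kappa)>0$ such that, for all marginals and sample sizes satisfying D1 and D4, and all $p\ge1$, $0\le N\le\infty$, $0\le\rho\le1$ and $0<\delta\le\delta_0$,*

$$c\varepsilon\le\mathcal R(\pi,\mathcal P)\le C\varepsilon.$$

The term $\varepsilon_3$ is the cost of not knowing the dependence. It dominates $\varepsilon_2$ when $p\gg n+N$ and $\rho\gg p^{-1/2}$. It stops growing at $\rho=(n+N)^{-1/2}$. Correlations as small as their own sampling error can thus do as much harm as any that D3 permits.

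**Corollary 1.** *In Theorem 1, fix $\delta$ and let $p\to\infty$. Then $\mathcal R(\pi,\mathcal P)\to0$ if and only if $n/n^*\to\infty$, where*

$$n^*=\max\{p^{1/2},\ \min(\rho p,\ p^{2/3},\ p/\sqrt N)\}.$$

*Table 1. Order of the critical sample size in Corollary 1.*

| External information | Correlation bound | $n^*$ |
|---|---|---|
| Marginals only | $\rho\le p^{-1/2}$ | $p^{1/2}$ |
| Marginals only | $p^{-1/2}\le\rho\le p^{-1/3}$ | $\rho p$ |
| Marginals only | $\rho\ge p^{-1/3}$ | $p^{2/3}$ |
| Marginals and $N\le p^{2/3}$ | $\rho=1$ | $p^{2/3}$ |
| Marginals and $p^{2/3}\le N\le p$ | $\rho=1$ | $p/\sqrt N$ |
| Marginals and $N\ge p$ | any | $p^{1/2}$ |

Statistical agencies often publish some cross-tabulations as well. A sparse collection of them leaves the rate unchanged.

**Corollary 2.** *In Theorem 1, suppose that the exact joint distributions of some prespecified subsets of covariates are also supplied. If each covariate shares a subset with at most $g$ others, the minimax error still has order $\varepsilon$, with constants depending also on $g$. If every pair is supplied, it has order $\min(1,\varepsilon_1+\varepsilon_2)$.*

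### 2.3 Causal and mediation estimands

Write $\nu_{aa^*}=E[Y\{a,M(a^*)\}]$ for the nested counterfactual risks. The total effect, pure direct effect, pure indirect effect and mediated interaction are, respectively,

$$\frac{\nu_{11}}{\nu_{00}},\qquad \frac{\nu_{10}}{\nu_{00}},\qquad \frac{\nu_{01}}{\nu_{00}},\qquad \frac{\nu_{11}\nu_{00}}{\nu_{10}\nu_{01}}.\tag{1}$$

To isolate the cost of the unknown prevalence, we keep confounding simple.

*Assumption D5 (confounding).* Consistency holds. Given $X$, the variable $Y(a,m)$ is independent of $A$ and of $M(a^*)$, and $M(a^*)$ is independent of $A$. Given $(A,X)$, the variable $Y(a,m)$ is independent of $M$. The law of $(A,M)$ given $X$ depends only on a known function $\tilde X$ of $X$ with at most $\bar K$ values, and $P(A=a,M=m,Y=y\mid\tilde X)\ge\tau$ for all $a,m,y$.

**Theorem 2.** *Under the conditions of Theorem 1, let $\mathcal P'$ consist of the members of $\mathcal P$ satisfying D5. For the logarithm $\psi$ of each effect in (1),*

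$$c\varepsilon\le\mathcal R(\psi,\mathcal P')\le C\varepsilon.$$

*If $\pi$ is supplied, the minimax error is at most $Cn^{-1/2}$ for every $p$. Here $C$ may also depend on $\bar K$.*

In the populations used for the lower bound, $(A,M)$ is independent of $X$. The logistic exposure and mediator models of Islam and Latif are therefore correct there, and the loss is due to the unknown prevalence.

### 2.4 What happens without the eigenvalue bound?

The improvement from $p$ to $p^{2/3}$ uses $\Sigma\succeq\kappa I$. The next example drops that condition and has normal marginals in place of bounded ones.

**Proposition 1.** *Let $p\ge n+N+2$, let $\pi_0,\pi_1\in(0,1)$ be arbitrary, and let $x>0$. There are two priors, on populations with prevalence $\pi_0$ and $\pi_1$ respectively, whose data distributions are within $x$ in total variation. Every population involved has $X\sim N(0,\Sigma)$, with $\Sigma$ a nonsingular correlation matrix and $\Delta^\top\Sigma^{-1}\Delta\ge1/44$.*

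In this generality and with $N=0$, the limit $p\le n-2$ of 3S-MC is within three covariates of the most that any method could handle. Kong and Valiant (2018) prove a related linear lower bound for explained variance.

## 3 Estimation and Least Favourable Populations

### 3.1 Regularized moment calibration

Let $k=\lfloor\min(n_0,n_1)/3\rfloor$ and form three disjoint folds, each with $k$ cases and $k$ controls. In fold $i$, let $\hat\mu_0^{(i)}$ be the control mean and $\hat\Delta^{(i)}$ the case mean minus the control mean.

The weight matrix is learned from vectors $Z_1,\ldots,Z_\ell$. If $N<k$, these are the $k$ paired case-minus-control differences in fold 3. If $k\le N<\infty$, they are the reference observations. If $N=\infty$, they are $\max(p,k)$ draws simulated from the known distribution. Put

$$W=\ell\Big(\sum_{i=1}^{\ell}Z_iZ_i^\top+4L^2p\,I\Big)^{-1},\qquad \hat\pi=-\frac{\hat\Delta^{(2)\top}W\hat\mu_0^{(1)}}{\hat\Delta^{(2)\top}W\hat\Delta^{(1)}}.\tag{2}$$

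We project $\hat\pi$ onto $[0,1]$, and set it to $1/2$ if the denominator vanishes.

**Proposition 2.** *Under D1 to D4, $P(|\hat\pi-\pi|\le C\varepsilon)\ge0.99$.*

The estimator requires no knowledge of $\delta$, $\rho$ or $\kappa$. Its ingredients are established ones: sample splitting (Angrist and Krueger, 1995) and regularized weighting (Carrasco, 2012; Hagrass et al., 2024). To avoid logarithmic factors, we adapt the exchangeability method that Mourtada and Rosasco (2022) used for ridge regression.

### 3.2 Populations that cannot be told apart

**Proposition 3.** *Fix marginals satisfying D1, and let $n\ge2$ and $\delta\le\delta_0$. Let $\pi_0,\pi_1\in(0,1)$ satisfy $|\pi_1-\pi_0|\le c\varepsilon$, where $c=c(L,\kappa)$ is sufficiently small. There are two priors, on populations with these marginals and prevalence $\pi_0$ and $\pi_1$ respectively, such that:*

*(i) D2 and D3 hold with probability at least $0.9$ under each prior;*

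*(ii) the two data distributions are within $1/2$ in total variation.*

The prevalences may be arbitrarily small, so a rare outcome does not escape this bound on absolute error.

The construction for $\varepsilon_3$ has $r$ strong latent factors and $d\asymp p/\delta^2$ weak ones. One weak factor affects the outcome. Given the factors of the sampled individuals, all $p$ covariates are generated from a single covariance matrix across individuals, and observing more covariates can at best reveal that matrix. Changing the prevalence by $h$ perturbs it by order $nh/d$. When $r$ is a large enough multiple of $n+N$, the strong factors give it smooth fluctuations of order $r^{-1/2}$. These hide the change as long as $h\lesssim d/(n\sqrt r)$.

The reference sample needs separate attention, because it shares the unknown loadings with the case-control sample. The other $d-1$ weak factors make its contribution rotation invariant, which reduces that part of the comparison to a one-dimensional beta distribution.

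## 4 Discussion

Marginal summaries suffice to identify the prevalence, but their statistical value can be polynomially smaller than that of the joint distribution. Under the conditions of Theorem 1, the gap arises only when the covariates outnumber all sampled individuals. With a few calibration functions, as in the application of Islam and Latif, joint information cannot improve the worst-case rate. With many, a reference sample improves that rate only if it is much larger than the case-control sample.

The results concern worst-case orders. We have not optimized the constants, including $\delta_0$, and we report no numerical study. The upper bound assumes bounded covariates and a prevalence bounded away from zero and one. We have not determined the sharp dependence on $\kappa$, on a vanishing prevalence, or on a very unbalanced design. Further structure, such as sparsity or a small number of factors, may permit faster rates.

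## Supplementary Materials

### S1 Proof of Proposition 2

Let $\Sigma_y=\operatorname{Var}(X\mid Y=y)$, so that

$$\Sigma=\pi\Sigma_1+(1-\pi)\Sigma_0+\pi(1-\pi)\Delta\Delta^\top.\tag{3}$$

The $Z_i$ are independent and identically distributed, with $|Z_i|^2\le\Lambda:=4L^2p$. Their second moment matrix $\Sigma_*$ is either $\Sigma$ or $\Sigma_1+\Sigma_0+\Delta\Delta^\top$. In both cases $\Sigma\preceq\Sigma_*\preceq\tau^{-2}\Sigma$. Define

$$w_1=\Delta^\top W\Delta,\qquad w_2=\Delta^\top W\Sigma W\Delta,\qquad w_3=\operatorname{tr}(W\Sigma W\Sigma).$$

**Lemma 1.** *Under D1 to D4,*

$$E\frac1{w_1}\le\frac{C(1+p/\ell)}{\delta^2},\qquad E\frac{w_2}{w_1}\le4,\qquad Ew_3\le16\min\Big\{\ell,\ p,\ \frac{\ell^2}{p^2}(p+\rho^2p^2)\Big\}.$$

*Proof.* Put $x=\Sigma^{-1}\Delta$. The Cauchy–Schwarz inequality gives $(x^\top\Delta)^2\le w_1\,x^\top W^{-1}x$. Since $EW^{-1}\preceq\{\tau^{-2}+\Lambda/(\kappa\ell)\}\Sigma$ and $x^\top\Sigma x=x^\top\Delta\ge\delta^2$, the first bound follows.

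Add independent copies $Z_{\ell+1},Z_{\ell+2}$ and let $R_j=(\sum_{i\le j}Z_iZ_i^\top+\Lambda I)^{-1}$, so that $W=\ell R_\ell$. With $Z=Z_{\ell+1}$, we have $R_\ell Z=(1+Z^\top R_\ell Z)R_{\ell+1}Z$, $Z^\top R_\ell Z\le1$ and $R_\ell\succeq R_{\ell+1}$. Hence

$$\frac{(Z^\top R_\ell\Delta)^2}{\Delta^\top R_\ell\Delta}\le4\,\frac{(Z^\top R_{\ell+1}\Delta)^2}{\Delta^\top R_{\ell+1}\Delta}.$$

As $Z$ ranges over $Z_1,\ldots,Z_{\ell+1}$, the fractions on the right are exchangeable and sum to at most one. The left side therefore has mean at most $4/(\ell+1)$. Multiplying by $\ell$ and using $\Sigma\preceq\Sigma_*$ gives the second bound.

For the third, let $D$ be the $2\times2$ matrix $(Z_i^\top R_\ell Z_j)$ with $i,j\in\{\ell+1,\ell+2\}$. By the Woodbury identity, the corresponding matrix for $R_{\ell+2}$ is $I-(I+D)^{-1}$. Its off-diagonal entry is $D_{12}/\det(I+D)$, and $\det(I+D)\le4$. The full matrix $(Z_i^\top R_{\ell+2}Z_j)_{i,j\le\ell+2}$ has eigenvalues in $[0,1]$ and rank at most $p$, so its squared entries sum to at most $\min(\ell+2,p)$. Exchangeability yields

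$$Ew_3\le\ell^2ED_{12}^2\le\frac{16\ell^2\min(\ell+2,p)}{(\ell+1)(\ell+2)}\le16\min(\ell,p).$$

Finally, $W\preceq(\ell/p)I$ implies $w_3\le(\ell/p)^2\|\Sigma\|_F^2\le(\ell/p)^2(p+\rho^2p^2)$. ∎

Let $e=\hat\mu_0^{(1)}+\pi\hat\Delta^{(1)}$ and $\hat w=\hat\Delta^{(2)\top}W\hat\Delta^{(1)}$. Before projection, $\hat\pi-\pi=-\hat\Delta^{(2)\top}We/\hat w$. We have $Ee=EX=0$, and by (3) the covariance matrices of $e$, $\hat\Delta^{(1)}$ and $\hat\Delta^{(2)}$ are at most $C\Sigma/n$. Folds 1 and 2 and the matrix $W$ are independent, so

$$\frac{E\{(\hat\Delta^{(2)\top}We)^2+(\hat w-w_1)^2\mid W\}}{w_1^2}\le C\Big(\frac{w_2}{nw_1^2}+\frac{w_3}{n^2w_1^2}\Big).\tag{4}$$

By Markov's inequality, with probability at least $0.995$ each of $1/w_1$, $w_2/w_1$ and $w_3$ is at most $600$ times its bound in Lemma 1. On that event, since $\ell\ge cn$ and $\delta\le1$,

$$\frac{w_2}{nw_1^2}\le\frac{C(1+p/\ell)}{n\delta^2}\le C(\varepsilon_1^2+\varepsilon_2^2).$$

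If $p\le\ell$, the last term of (4) is at most $C\varepsilon_2^2$. If $p>\ell$, then $N$ is finite and $\ell\ge c(n+N)$, so this term is at most

$$\frac{C\min(p^2/\ell,\ p+\rho^2p^2)}{n^2\delta^4}\le C(\varepsilon_2^2+\varepsilon_3^2).$$

Put $\bar\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$. Applying Markov's inequality to (4) shows that, with overall probability at least $0.99$, both $|\hat\Delta^{(2)\top}We|$ and $|\hat w-w_1|$ are at most $C_1w_1\bar\varepsilon$, for a constant $C_1$. If $C_1\bar\varepsilon\le1/2$, the error is then at most $2C_1\bar\varepsilon$. Otherwise $|\hat\pi-\pi|\le1$ suffices. ∎

### S2 A common construction

**Exposure, mediator and outcome.** In the order $(a,m)=(0,0),(0,1),(1,0),(1,1)$, set

$$g_1=(2,4,1,9)/16,\qquad g_0=(6,4,3,3)/16.$$

For $\pi\in(0,1)$, let $\bar g=\pi g_1+(1-\pi)g_0$ and $q=\pi g_1/\bar g$.

Start from latent variables that determine a mean-zero score $G\in[-1,1]$ and generate a mean-zero vector $X$, in a way that does not involve $\pi$. Draw $(A,M)$ independently of them from $\bar g$. Given all these variables, let $Y=1$ with probability $q+q(1-q)G/2$, where $q=q(A,M)$.

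The prevalence is then $\pi$, and $(A,M)$ has law $g_y$ given $Y=y$. Thus the sampled triples $(A_i,M_i,Y_i)$, which we call the labels, have the same distribution for every $\pi$. By Bayes' rule, given the label $(a,m,y)$, the latent variables and $X$ have density

$$1+vG,\qquad v=\{y-q(a,m)\}/2,\tag{5}$$

relative to their population law. Since $g_1/g_0\in[1/3,3]$ and $\partial q/\partial\pi=g_0g_1/\bar g^2$,

$$|v|\le1/2,\qquad|\partial v/\partial\pi|\le3/2.\tag{6}$$

Put $\gamma=E(XG)$. By (5), $\Delta=\frac12\big(\sum_{a,m}g_0g_1/\bar g\big)\gamma$. The sum is at least $\sum_{a,m}\min(g_0,g_1)>1/2$, so

$$\Delta^\top\Sigma^{-1}\Delta\ge\gamma^\top\Sigma^{-1}\gamma/16.\tag{7}$$

**Exact marginals.** In Sections S3 and S4, the latent variables determine a mean-zero vector $B\in[-1,1]^p$. Let $\alpha=\min(1/L,\sqrt{1-\kappa})$. Given the latent variables, draw the $X_j$ independently from

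$$(1+\alpha B_jx)\,F_j(dx).$$

This is a probability distribution with mean $\alpha B_j$, and averaging over $B_j$ gives exactly $F_j$. Moreover,

$$\gamma=\alpha E(BG),\qquad\Sigma=I+\alpha^2\{EBB^\top-\operatorname{diag}(EBB^\top)\}\succeq(1-\alpha^2)I\succeq\kappa I.\tag{8}$$

We take $\delta_0^2=\alpha^2e^{-4}/640$. Below, $h=|\pi_1-\pi_0|$, and $v_i,\tilde v_i$ are the values of (5) for individual $i$ under the two prevalences. By (6), $|v_i-\tilde v_i|\le3h/2$.

### S3 Proof of Proposition 3: the terms $\varepsilon_1$ and $\varepsilon_2$

This part uses the familiar device of random signs on paired cells (Paninski, 2008). Let $p_0$ be the largest power of two not exceeding $p$, and let $(e_{lj})$ be a Hadamard matrix of order $p_0$. Put $\eta=4\delta/\alpha\le1$. Both priors draw $\sigma$ uniformly from $\{-1,1\}^{p_0}$.

The latent variables are a uniform cell $J\in\{1,\ldots,p_0\}$ and an independent uniform sign $T$. Set $G=\eta\sigma_JT$. Set $B_j=Te_{Jj}$ for $j\le p_0$, and $B_j=0$ otherwise.

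Orthogonality gives $\Sigma=I$ and $|\gamma|^2=\alpha^2\eta^2=16\delta^2$, so D2 and D3 always hold. The population law of $X$ depends on neither $\sigma$ nor $\pi$, so reference information is irrelevant, even for $N=\infty$.

It suffices to compare the laws of the labels, cells and signs. Labels and cells have the same law under both priors. Given these and $\sigma$, the signs are independent, with means $\eta\sigma_{J_i}v_i$ or $\eta\sigma_{J_i}\tilde v_i$. The chi-squared divergence for one sign is at most $3\eta^2h^2$. By additivity and convexity, the Kullback–Leibler divergence between the mixtures satisfies

$$\mathrm{KL}\le3n\eta^2h^2\le Ch^2/\varepsilon_1^2.\tag{9}$$

If $p<n\delta^2$, then $\varepsilon_2<\varepsilon_1$, so assume $p\ge n\delta^2$. Conditionally on labels and cells, signs in different cells remain independent after averaging over $\sigma$. For a cell containing $k$ individuals, their density relative to uniform signs is

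$$\frac12\sum_{b=\pm1}\prod_i(1+b\eta v_iT_i)=\sum_{|\mathcal I|\text{ even}}\eta^{|\mathcal I|}\prod_{i\in\mathcal I}v_iT_i,$$

where $\mathcal I$ ranges over subsets of the cell. By the arithmetic-geometric mean inequality, this density is at least $\prod_i(1-\eta^2v_i^2)^{1/2}\ge e^{-k\eta^2}$. Also,

$$\Big|\prod_{i\in\mathcal I}v_i-\prod_{i\in\mathcal I}\tilde v_i\Big|\le|\mathcal I|\,2^{1-|\mathcal I|}\,\frac{3h}2\le\frac{3h}2.$$

Products of uniform signs are orthonormal, so the chi-squared divergence for the cell is at most

$$\frac94h^2e^{k\eta^2}\sum_{j\ge2}\binom kj\eta^{2j}\le2h^2\eta^4k(k-1)e^{2k\eta^2}.$$

For $k\sim\operatorname{Bin}(n,1/p_0)$ and $z\ge1$, we have $E\{k(k-1)z^k\}\le(nz/p_0)^2e^{n(z-1)/p_0}$. Take $z=e^{2\eta^2}\le1+7\eta^2$ and note that $n\eta^2/p_0\le32/\alpha^2$. Summing over cells gives

$$\mathrm{KL}\le Ch^2n^2\delta^4/p=Ch^2/\varepsilon_2^2.\tag{10}$$

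Pinsker's inequality, with (9) and (10), proves the conclusion of Proposition 3 whenever $h\le c\max(\varepsilon_1,\varepsilon_2)$.

### S4 Proof of Proposition 3: the term $\varepsilon_3$

Assume $N<\infty$ and $\rho>0$, since otherwise $\varepsilon_3=0$. For a large absolute constant $C_0\ge4$, put

$$\bar n=n+N,\qquad r=\lceil C_0\max(\bar n,\rho^{-2})\rceil,\qquad d=\lfloor p\delta_0^2/\delta^2\rfloor.$$

If $r>p$, then $\varepsilon_3\le\sqrt{C_0}\,\varepsilon_2$ and Section S3 applies. We may therefore assume $d\ge p\ge r\ge C_0\bar n$.

Both priors draw independent loadings $\xi_j\sim N(0,I_r/r)$ and $\zeta_j\sim N(0,I_d/d)$ for $j\le p$. The latent variables of an individual are independent vectors $U\sim N(0,I_r)$ and $V\sim N(0,I_d)$. With $S$ the first coordinate of $V$, set

$$B_j=\sin(\xi_j^\top U+\zeta_j^\top V),\qquad G=\sin S.$$

These variables have mean zero by symmetry.

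**Step 1: the dependence assumption.** For centred jointly normal $Z,Z'$ with covariance $t$,

$$E(\sin Z\sin Z')=e^{-(\operatorname{Var}Z+\operatorname{Var}Z')/2}\sinh t.\tag{11}$$

Its absolute value is at most $|t|$, because $|\sinh t|\le|t|e^{|t|}$. Hence $|\Sigma_{jk}|\le|\xi_j^\top\xi_k+\zeta_j^\top\zeta_k|$ for $j\ne k$. The prior mean of $\|\Sigma-I\|_F^2$ is therefore at most $p^2(1/r+1/d)\le2\rho^2p^2/C_0$. By (8) and Markov's inequality, D3 fails with probability at most $2/C_0$.

**Step 2: the separation assumption.** Let $b_j$ be the first coordinate of $\zeta_j$. Let $B^\circ$ be the vector $B$ with every $b_j$ replaced by zero, and put

$$\Sigma^\circ=EB^\circ B^{\circ\top},\qquad\Psi=(I+\Sigma^\circ)^{-1},\qquad t_j=|\xi_j|^2+|\zeta_j|^2-b_j^2.$$

These quantities depend only on the loadings other than $b$, which we denote by $\mathcal F$. We have $\Psi_{jj}\ge1/(1+\Sigma^\circ_{jj})\ge1/2$ and $\|\Psi\|_F^2\le p$.

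By Chebyshev's inequality, $|b|^2\le2$ and $p^{-1}\sum_jt_j\le3$, except on an event of probability at most $6/p$. Since $|B-B^\circ|\le|b||S|$, the first inequality and (8) imply

$$\Sigma\preceq I+2\Sigma^\circ+2|b|^2I\preceq5\Psi^{-1}.\tag{12}$$

By (11), the vector $\beta=E(BG)$ has coordinates $\beta_j=e^{-(t_j+b_j^2+1)/2}\sinh b_j$. Given $\mathcal F$, they are independent and symmetric, with $|\beta_j|\le|b_j|$ and

$$E(\beta_j^2\mid\mathcal F)\ge e^{-t_j-1}E(b_j^2e^{-b_j^2})=\frac{e^{-t_j-1}}{d(1+2/d)^{3/2}}\ge\frac{e^{-t_j-1}}{2d}.$$

When $p^{-1}\sum_jt_j\le3$, Jensen's inequality gives $E(\beta^\top\Psi\beta\mid\mathcal F)\ge e^{-4}p/(4d)$. Independence and symmetry give

$$\operatorname{Var}(\beta^\top\Psi\beta\mid\mathcal F)\le\frac3{d^2}\sum_j\Psi_{jj}^2+\frac2{d^2}\sum_{j\ne k}\Psi_{jk}^2\le\frac{3p}{d^2}.$$

Thus (12) and $\beta^\top\Psi\beta\ge e^{-4}p/(8d)$ hold together with probability at least $1-C_2/p$, for an absolute constant $C_2$. On that event, (7) and (8) yield

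$$\Delta^\top\Sigma^{-1}\Delta\ge\frac{\alpha^2e^{-4}p}{640d}=\frac{\delta_0^2p}d\ge\delta^2.$$

Since $p\ge C_0$, taking $C_0\ge10(C_2+2)$ proves part (i).

**Step 3: reduction to Gram matrices.** Let $\mathbf U$ and $\mathbf V$ contain, as rows, the latent vectors of all $\bar n$ individuals. By (5), they are independent of the loadings. Given the labels, their entries are independent and standard normal, except that the scores $s=(S_1,\ldots,S_n)^\top$ of the cases and controls have densities

$$\phi(x)(1+v_i\sin x),\tag{13}$$

where $\phi$ is the standard normal density.

Given $\mathbf U,\mathbf V$ and the labels, the vectors $\mathbf U\xi_j+\mathbf V\zeta_j$, $j\le p$, are independent $N(0,\Gamma)$, where

$$\Gamma=\mathbf U\mathbf U^\top/r+\mathbf V\mathbf V^\top/d.$$

All observed covariates are therefore generated from $\Gamma$ by a mechanism that does not involve $\pi$. It suffices to compare the joint laws of $\Gamma$ and the labels.

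Use subscripts $c$ and $e$ for case-control and external rows. Write $\mathbf U_e=T_UO_U$ with $T_U=(\mathbf U_e\mathbf U_e^\top)^{1/2}$, and similarly $\mathbf V_e=T_VO_V$. By rotation invariance, $O_U$ and $O_V$ are uniformly distributed matrices with orthonormal rows, independent of $T_U$ and $T_V$. Define

$$Q_U=\mathbf U_cO_U^\top,\quad Q_V=\mathbf V_cO_V^\top,\quad H=\mathbf U_c\mathbf U_c^\top-Q_UQ_U^\top,\quad K=\mathbf V_c\mathbf V_c^\top.$$

The blocks of $\Gamma$ are

$$\Gamma_{cc}=\frac{Q_UQ_U^\top+(H+rK/d)}r,\qquad\Gamma_{ce}=\frac{Q_UT_U}r+\frac{Q_VT_V}d,\qquad\Gamma_{ee}=\frac{T_U^2}r+\frac{T_V^2}d.$$

Condition on the labels and $\mathbf V_c$. Completing $O_U$ to an orthogonal matrix shows that $H$ is Wishart $W_n(r-N,I)$, independent of $(Q_U,\mathbf U_e)$. Thus $(T_U,T_V,Q_U)$, $H$ and $Q_V$ are mutually independent, and the first triple has a fixed law.

Since $K^{-1/2}\mathbf V_c$ has orthonormal rows, $Q_V$ has the law of $K^{1/2}O$, where $O$ is an $n\times N$ block of a Haar orthogonal matrix of order $d$. Consequently $\Gamma$ is obtained by a fixed randomization from a draw of

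$$\mathcal L_K=\operatorname{Law}(H+rK/d)\otimes\operatorname{Law}(K^{1/2}O).$$

When $N=0$, the external blocks and the second factor are absent.

**Step 4: rank-one perturbations.**

**Lemma 2.** *If $d\ge r\ge4\bar n$, then for every positive definite $K$ and $x\in\mathbb R^n$,*

$$\mathrm{TV}(\mathcal L_K,\mathcal L_{K+xx^\top})\le\frac{\sqrt r}d|x|^2+\sqrt N\,x^\top K^{-1}x.$$

*Proof.* A log-concave density on the line with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). It is also unimodal, so translating it by $u$ changes it by at most $|u|/\sigma$ in total variation. We apply this fact to each factor.

For the first, rotate $x$ onto the first coordinate axis. Only $H_{11}$ is then shifted, by $r|x|^2/d$. Its Schur complement has the $\chi^2_{r-\bar n+1}$ distribution and is independent of all other entries of $H$ (Muirhead, 1982, Theorem 3.2.10). This distribution is log-concave with variance at least $r$, which gives the first term.

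For the second, let $N\ge1$ and $y=K^{-1/2}x$. The law of $O$ is invariant under left rotations, so for an invertible matrix $D$ the law of $DO$ depends only on $DD^\top$. Multiply by $K^{-1/2}$ and rotate $y$ onto the first axis. We are left to compare $O$ with the matrix obtained by multiplying its first row by $(1+|y|^2)^{1/2}$.

For $d\ge\bar n$, the density of $O$ is proportional to $\det(I-O^\top O)^{(d-\bar n-1)/2}$ on $\{O^\top O\prec I\}$ (Eaton, 1989, Chapter 7). Let $o^\top$ be its first row and $O_-$ the remaining rows, and put $z=(I-O_-^\top O_-)^{-1/2}o$. Then

$$\det(I-O^\top O)=\det(I-O_-^\top O_-)(1-|z|^2).$$

Hence $O_-$, $z/|z|$ and $|z|^2$ are independent, and $|z|^2$ is beta with parameters $a_1=N/2$ and $a_2=(d-\bar n+1)/2\ge a_1+1$. In these coordinates, scaling the first row only translates $\log|z|^2$, by $\log(1+|y|^2)\le|y|^2$.

The density of $\log|z|^2$ is proportional to $e^{a_1u}(1-e^u)^{a_2-1}$ on $u<0$, and is log-concave. Its variance is

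$$\sum_{j\ge0}\Big\{\frac1{(a_1+j)^2}-\frac1{(a_1+a_2+j)^2}\Big\}\ge\frac1{a_1}-\frac1{a_1+a_2-1}\ge\frac1N.$$

This gives the second term. ∎

**Step 5: coupling the prevalences.** The distribution function of (13) is $\Phi(x)+v_i\Upsilon(x)$, where $\Upsilon(x)=\int_{-\infty}^x\phi(u)\sin u\,du$. The integrand is odd, so $|\Upsilon(x)|\le\Phi(-|x|)\le2\phi(x)$. For $|v|\le1/2$, each quantile $x(v)$ therefore satisfies

$$|x'(v)|=\frac{|\Upsilon(x)|}{\phi(x)(1+v\sin x)}\le4.$$

Use the same labels and the same last $d-1$ columns of $\mathbf V_c$ under both prevalences. Generate the first columns $s,\tilde s$ from common uniform variables. Then $|s_i-\tilde s_i|\le6h$. Oddness of the sine also gives $Es_i^2=E\tilde s_i^2=1$, whence

$$E(|s-\tilde s|\,|s+\tilde s|)\le12nh.\tag{14}$$

The two Gram matrices are $K=K^\circ+ss^\top$ and $\tilde K=K^\circ+\tilde s\tilde s^\top$. Here $K^\circ\sim W_n(d-1,I)$ is independent of $(s,\tilde s)$, and $E\{(K^\circ)^{-1}\}=I/(d-n-2)\preceq2I/d$.

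The possibly nonzero eigenvalues of $ss^\top-\tilde s\tilde s^\top$ are $\{(s-\tilde s)^\top(s+\tilde s)\pm|s-\tilde s||s+\tilde s|\}/2$. We can thus choose $x,\tilde x$, as functions of $(s,\tilde s)$, with

$$ss^\top-\tilde s\tilde s^\top=xx^\top-\tilde x\tilde x^\top,\qquad|x|^2+|\tilde x|^2=|s-\tilde s||s+\tilde s|.$$

Since $K+\tilde x\tilde x^\top=\tilde K+xx^\top$ and $K,\tilde K\succeq K^\circ$, two applications of Lemma 2, followed by (14), give

$$E\,\mathrm{TV}(\mathcal L_K,\mathcal L_{\tilde K})\le\frac{\sqrt r+2\sqrt N}d\,12nh\le\frac{24nh\sqrt r}d\le\frac{Ch}{\varepsilon_3}.$$

By Step 3 and convexity, this bounds the total variation between the data distributions. Part (ii) follows when $h\le c\varepsilon_3$. Since $\varepsilon\le3\max_i\varepsilon_i$, Sections S3 and S4 together prove Proposition 3. ∎

### S5 Proofs of the remaining results

**Theorem 1 and Corollary 1.** Proposition 2 gives the upper bound. For the lower bound we use Le Cam's testing argument. Apply Proposition 3 with $\pi_0=1/2$ and $\pi_1=1/2+h$, where $h=c\varepsilon\le1/10$. Suppose that an estimator has error at most $h/3$ with probability at least $0.95$ throughout $\mathcal P$. Choosing the nearer prevalence gives a test between the priors whose two error probabilities sum to at most $2(0.05+0.1)=0.3$. But this sum is at least $1-\mathrm{TV}\ge1/2$, a contradiction.

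Corollary 1 follows because, for fixed $\delta$,

$$\varepsilon_3\asymp\min\{\rho p/n,\ (p^{2/3}/n)^{3/2},\ p/(n\sqrt N)\}.\qquad∎$$

**Corollary 2.** Greedy selection gives at least $p/(g+1)$ covariates of which no two share a supplied subset. Apply Proposition 3 to these, and draw all other covariates independently from their marginals. Every supplied distribution is then the product of its marginals, and D2 and D3 are preserved. This proves the first claim.

If every pair is supplied, $\Sigma$ is known. Using $W=\Sigma^{-1}$ in (2) gives $w_1=w_2\ge\delta^2$ and $w_3=p$, so (4) yields the upper bound. The lower bound is Theorem 1 with $N=\infty$. ∎

**Theorem 2, upper bound.** For each value $j$ of $\tilde X$, let $x^{(j)}$ be the table of eight probabilities $P(\tilde X=j,A=a,M=m,Y=y)$. Under D5 the mediation formula holds (Imai et al., 2010):

$$\nu_{aa^*}=E\sum_mE(Y\mid A=a,M=m,X)\,P(M=m\mid A=a^*,X).$$

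As $(A,M)$ is independent of $X$ given $\tilde X$, this equals $\sum_j\varphi(x^{(j)})$, where

$$\varphi(x)=\|x\|_1\sum_m\frac{x_{am1}}{x_{am+}}\,\frac{x_{a^*m+}}{x_{a^*++}}.$$

A plus sign denotes summation, and $0/0=0$.

The function $\varphi$ is homogeneous of degree one, is smooth on positive tables, and satisfies $0\le\varphi(x)\le\|x\|_1$. If all entries of $x$ are at least $\tau\|x\|_1$, then $|\varphi(\hat x)-\varphi(x)|\le C\|\hat x-x\|_1$ for every nonnegative $\hat x$. Indeed, the gradient is bounded along the segment when $\|\hat x-x\|_1\le\tau\|x\|_1/2$, and otherwise the bound on $\varphi$ suffices.

Estimate the tables by weighting case frequencies by $\hat\pi$ and control frequencies by $1-\hat\pi$. With probability at least $0.99$, the total $\ell_1$ error is at most $2|\hat\pi-\pi|+Cn^{-1/2}$. Insert these tables in $\varphi$ and project each estimated risk onto $[\tau,1]$, which contains the true risk. The logarithm is Lipschitz on this interval, and $n^{-1/2}\le\varepsilon$. Proposition 2 now gives the upper bound, and using $\pi$ in place of $\hat\pi$ gives the bound for known prevalence.

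**Theorem 2, lower bound.** In Section S2, generate $A$, the $M(a)$ and the $Y(a,m)$ by comparing three uniform variables with the stated conditional probabilities. Take these uniforms independent of each other, of the latent variables and of $X$. The independence conditions of D5 then hold. For $\pi\in[0.4,0.6]$, (5) gives $P(A=a,M=m,Y=y\mid X)\ge0.4/32>\tau$, so D5 holds for any $\tilde X$.

With $z=\pi/(1-\pi)$, direct calculation gives

$$\nu_{00}=\frac{3z}{5+3z},\quad\nu_{11}=\frac{5z}{3+5z},\quad\nu_{10}=\frac{z(7+9z)}{(1+3z)(5+3z)},\quad\nu_{01}=\frac{z(2+5z)}{(1+z)(3+5z)}.$$

These risks depend only on $\pi$. At $z=1$, the derivatives of the four log effects with respect to $z$ are $-1/4$, $-3/16$, $-1/28$ and $-3/112$. Each log effect therefore differs by at least $ch$ between prevalences $1/2$ and $1/2+h$, for $h$ below an absolute constant. The testing argument for Theorem 1 completes the proof. ∎

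**Proposition 1.** Let both priors draw $u_1,\ldots,u_p$ independently and uniformly from the unit sphere of $\mathbb R^{p-1}$. For $t\in(0,1)$ and independent latent variables $U\sim N(0,I_{p-1})$ and $S\sim N(0,1)$, put

$$X_j=\sqrt{1-t^2}\,u_j^\top U+tS,\qquad G=\sin S.$$

Generate $(A,M,Y)$ as in Section S2.

The vector $X$ is normal with standard marginals. The $u_j$ are almost surely affinely independent, so $X$ is an invertible linear transformation of $(U,S)$. Thus $\Sigma$ is nonsingular and $\gamma^\top\Sigma^{-1}\gamma=\{E(S\sin S)\}^2=e^{-1}$. By (7), $\Delta^\top\Sigma^{-1}\Delta\ge1/(16e)>1/44$.

Let $\mathbf U$ and $s$ collect the latent variables of all $n+N$ individuals, and put $\mathbf X_0=\mathbf U(u_1,\ldots,u_p)$. The observed covariate matrix is $\sqrt{1-t^2}\,\mathbf X_0+ts\mathbf1^\top$. The matrix $\mathbf X_0$ is independent of $s$ and the labels, and its law does not involve $\pi$.

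Almost surely, $\mathbf U$ has full row rank $n+N<p-1$. Given $\mathbf U$, the columns $\mathbf Uu_j$ are then independent with Lebesgue densities, so $\mathbf X_0$ has a density. Translation and dilation are continuous in $L^1$. Hence, given $s$ and the labels, the law of the observed matrix tends to that of $\mathbf X_0$ in total variation as $t\to0$. By dominated convergence, the two data distributions have the same limit in total variation, and a sufficiently small $t$ proves the claim. ∎
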